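# Waiting for the last reshuffle: the arithmetic of convergence times in public good games on networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether random-order best-response dynamics in public good games on networks reaches its final active set in finite expected time. The answer depends on the arithmetic of the externality factor $\delta\in(0,1)$. Suppose that all agents start inactive. If $\delta$ is rational and not a unit fraction, this time has an exponential tail on every network. If $\delta=1/k$, its mean is infinite on a network of $3k+2$ agents and on almost all large networks. For all $\delta$ outside a set of Hausdorff dimension zero, all moments are finite on every network. Yet for each $\delta$ in a residual set, the mean is infinite on almost all large networks. On the four-cycle, the expected time is finite at every rational $\delta\in(1/2,1/\sqrt2)$, but unbounded on the rationals of every subinterval. The same holds on $(1/2,1)$ for the wheel with five agents.

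## 1 Introduction

In a public good game on a network, each agent provides less when her neighbors provide more. If agents revise their choices one at a time, in random order, play approaches an equilibrium. The approach can be deceptive. A profile may look stationary for a long time, until an inactive agent starts contributing and sends the network somewhere else. Misiak and Dziubiński [9] identified this event and called it a *reshuffle*.

An observer therefore wants to know when the last such change takes place. We ask the most basic question about that time: on a given finite network, is its expectation finite? A positive answer seems likely, since the game has a potential, convergence near a stable equilibrium is exponential, and simulated convergence times show only isolated peaks as the externality factor varies. The answer turns out to depend on number-theoretic properties of that factor.

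### 1.1 Related literature

The model comes from [3, 4]. Bramoullé, Kranton and D'Amours [4] introduced its potential and related stability to the lowest eigenvalue of the graph of active agents. Convergence of one-at-a-time learning in such games is studied in [2].

The closest work is [9], which gives the stability criterion for the random-order dynamics and studies the time of the final change of the active set. Its Theorem 11 shows that, for $\delta\in(1/\phi,1)$ with $\phi$ the golden ratio, the mean of this time exceeds any given bound on a sufficiently large graph. Finiteness on a fixed graph is not addressed there, and we know of no earlier result on it.

The dynamics is a form of randomized coordinate ascent. Almost sure avoidance of nondegenerate saddle points is known for random step sizes, under a condition on the Hessian [5]. It is also known for small fixed steps and almost every starting point [6]. A best response is a non-invertible map, so these results do not apply, and we show that avoidance can fail.

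Our contrast between measure and category has a precedent in random matrix products. Duarte, Durães, Graxinha and Klein [7] study products of $2\times2$ matrices of nonnegative determinant, some singular and some invertible. The Lyapunov exponent is finite almost everywhere, but without a dominated splitting it can be made $-\infty$ by arbitrarily small perturbations. There the matrices may be perturbed freely, whereas we have a single parameter and a nonlinear system.

### 1.2 Our contribution

We consider the dynamics started with all agents inactive.

First, we find two mechanisms that make the expected time infinite on a small network. At $\delta=1/k$, a reshuffle can be triggered by the outcome of a race between random walks, and the waiting time has a tail of at least order $t^{-1/2}$ (Theorem 5). For a residual set of $\delta$, the dynamics passes extremely close to an unstable equilibrium, and the tail can be made heavier than any prescribed function along a sequence of times (Theorem 7). The second mechanism operates on the four-cycle, which belongs to the first example in [9].

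Second, we prove a stretched exponential tail bound on every network, for all $\delta$ outside a set of Hausdorff dimension zero (Theorem 8). The bound is exponential when $1/\delta$ is algebraic but not an algebraic integer.

Third, we show that both mechanisms are present in almost all large networks (Theorem 9). This gives a complete answer for rational $\delta$ (Corollary 10).

Section 2 sets up the problem. Section 3 states the results, first for small graphs and then for general ones, and Section 4 discusses them. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 The model

Agents $N=\{1,\dots,n\}$ are the vertices of a simple graph with adjacency matrix $G=(g_{ij})$. Fix $\delta\in(0,1)$. The best response of agent $i$ to a profile $x\in[0,1]^n$ is
$$f_i(x)=\max\Big(0,\,1-\delta\sum_j g_{ij}x_j\Big).$$
Equilibria are the fixed points of $f$. The *active set* of $x$ is $S(x)=\{i:x_i>0\}$. An inactive agent is *strictly inactive* if $\delta\sum_jg_{ij}x_j>1$.

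We write $B=I+\delta G$, use subscripts for principal submatrices, and let $\|\cdot\|$ be the maximum norm. An equilibrium with active set $S$, whose other agents are strictly inactive, is *stable* if $B_S$ is positive definite, and *unstable* otherwise. By [9, Theorem 3], this agrees with stability under the dynamics below.

### 2.2 Best-response dynamics and the final active set

At each step $t=1,2,\dots$ an agent is selected uniformly and independently, and she switches to her best response. This defines $x(t)$. A *word* is a finite sequence of selections, and a *run* is a sequence of profiles produced by some sequence of selections.

A step of length $h$ raises the potential
$$V(x)=\mathbf 1^\top x-\tfrac12x^\top Bx$$
by at least $h^2/2$. Let $d(x)=\|x-f(x)\|$. Since $V$ is bounded on $[0,1]^n$,
$$\sum_t\mathbb E\,d(x(t))^2<\infty. \tag{1}$$

**Definition 1.** With $\sup\emptyset=0$, let
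$$\tau=\sup\{t\ge1:S(x(t))\ne S(x(t-1))\},\qquad \tau_\epsilon=\sup\{t\ge 0:d(x(t))\ge\epsilon\}.$$

Thus $\tau$ is the time, in steps, at which the final active set is reached. The simulations in [9] stop at the *first* time with $d(x(t))<\epsilon$, which has finite mean by (1). The variable $\tau_\epsilon$ is the *last* time at which that criterion fails. It is almost surely finite, again by (1).

### 2.3 Arithmetic of the externality factor

**Definition 2.** The factor $\delta$ is *regular* if $1/\delta$ is not an algebraic integer. It has *type* $\kappa\ge1$ if there is $C$ such that
$$|P(\delta)|\ge\exp(-Cs^\kappa)$$
whenever $s\ge1$ is an integer, $P\in\mathbb Z[X]$ has degree at most $s$ and coefficients at most $e^s$ in absolute value, and $P(\delta)\neq0$. It is *tame* if it is regular and has some type.

This is the classical notion of transcendence type [8], with algebraic numbers allowed. The following facts are standard.

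**Proposition 3.** *A rational $\delta$ is regular if and only if it is not a unit fraction. Every algebraic $\delta$ has type $1$. The factors that are not tame form a set of Hausdorff dimension zero.*

Regularity excludes ties on all networks at once.

**Proposition 4.** *Let $\delta$ be regular and let $G$ be any graph. Then all principal submatrices of $B$ are invertible, there are finitely many equilibria, and their inactive agents are strictly inactive. Almost surely, $x(t)$ converges to an equilibrium and $\tau<\infty$. If $\delta$ is transcendental and $x(0)$ is rational, the limit is almost surely stable.*

## 3 Analysis

### 3.1 Small graphs

#### 3.1.1 A reshuffle decided by a race

For $k\ge2$, let $H_k$ have *centers* $a_1,\dots,a_k$, *middle agents* $b_0,\dots,b_k$ and *leaves* $l_0,\dots,l_k$. Every center is adjacent to every middle agent, and $l_j$ is adjacent to $b_j$.

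At $\delta=1/k$, the equilibrium activity of the $k+1$ pairs $b_jl_j$ is exactly enough to keep the centers inactive. Suppose that one middle agent approaches her equilibrium level from below and the others approach theirs from above. Whether the centers enter then depends on which pair has converged furthest, and the lead changes like the sign of a random walk.

**Theorem 5.** *Let $k\ge2$, $\delta=1/k$, $G=H_k$ and $x(0)=0$. There are $c,\epsilon_0>0$ such that for all $t\ge1$ and $\epsilon\le\epsilon_0$,*
$$\mathbb P(t<\tau<\infty)\ge\frac c{\sqrt t},\qquad\mathbb P(\tau_\epsilon\ge t)\ge\frac c{\sqrt t}.$$
*In particular, $\mathbb E\tau=\mathbb E\tau_\epsilon=\infty$.*

The late change is a full reshuffle: the centers move from activity $0$ to activity $1$.

#### 3.1.2 A dense set of peaks

We consider the following pairs of a graph and an interval of externality factors:
$$\big(C_4,\ (\tfrac12,\tfrac1{\sqrt2})\big),\qquad\big(K_{2k,2k,k},\ (\tfrac1{2k},\tfrac1k)\big)\quad(k\ge1). \tag{2}$$
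Here $K_{2k,2k,k}$ is complete tripartite, so $K_{2,2,1}$ is the wheel with five agents.

On $C_4$, let $z(\delta)$ give every agent activity $1/(1+2\delta)$. On $K_{2k,2k,k}$, let it give $1/(1+2k\delta)$ to the agents in the two large parts and $0$ to the rest. Throughout the stated intervals $z(\delta)$ is an equilibrium. It is unstable because $\lambda_{\min}(K_{m,m})=-m$.

**Proposition 6.** *Let $(G,J)$ be a pair in (2). For a dense set of $\delta\in J$, some word takes the profile $0$ exactly to $z(\delta)$.*

Random order therefore does not always lead to a stable equilibrium, and transcendence cannot be dropped from Proposition 4. For nearby transcendental factors, the same word leads very close to $z(\delta)$, and the escape is slow. Recall that a set is *residual* if it contains a countable intersection of dense open sets.

**Theorem 7.** *Let $(G,J)$ be a pair in (2) and let $x(0)=0$.*

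1. *Let $g$ be a positive function with $g(t)\to0$. For a residual set of $\delta\in J$, almost surely $\tau<\infty$ and the limit is stable, but*
$$\mathbb P(\tau>t)>g(t)\quad\text{and}\quad\mathbb P(\tau_\epsilon\ge t)>g(t)$$
*for infinitely many $t$ and all $\epsilon\le\epsilon_0(\delta)$. In particular, for a residual set of $\delta\in J$, we have $\mathbb E\tau^a=\mathbb E\tau_\epsilon^a=\infty$ for all $a>0$ and $\epsilon\le\epsilon_0(\delta)$.*
2. *On every open subinterval of $J$, the mean $\mathbb E\tau$ is unbounded as $\delta$ ranges over the rationals that are not unit fractions.*

### 3.2 General graphs

#### 3.2.1 Tail bounds

For tame factors, no network behaves in this way.

**Theorem 8.** *Let $\delta$ be tame, let $G$ be any graph, let $x(0)$ be rational and let $\epsilon>0$. There are $C,c,\gamma>0$, depending on these data, such that for all $t\geq 1$,*
$$\mathbb P\big(\max(\tau,\tau_\epsilon)>t\big)\le C\exp(-ct^\gamma).$$
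*If $\delta$ is also algebraic, one may take $\gamma=1$.*

In particular, the means in part 2 of Theorem 7 are all finite.

The proof has three ingredients. The profile cannot move far without gaining potential. Any nonzero deviation in an unstable component can be turned, by a word of bounded length, into one that keeps growing. Finally, a nonzero deviation at time $t$ is essentially the value at $\delta$ of an integer polynomial of degree $O(t)$, so it cannot be too small.

#### 3.2.2 Random graphs

A property holds for *almost all networks* if the proportion of graphs on $\{1,\dots,n\}$ that have it tends to $1$.

**Theorem 9.** *There is a residual set $\mathcal R\subset(0,1)$, containing $1/k$ for every $k\ge2$, with the following property. For each $\delta\in\mathcal R$, almost all networks have $\mathbb E\tau=\infty$, and $\mathbb E\tau_\epsilon=\infty$ for all sufficiently small $\epsilon$. This holds both for $x(0)=0$ and for $x(0)$ uniformly distributed on $[0,1]^n$.*

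Proposition 3 and Theorems 8 and 9 give the following dichotomy.

**Corollary 10.** *Let $\delta\in(0,1)$ be rational and let $x(0)=0$. If $\delta$ is not a unit fraction, then $\tau$ has an exponential tail on every network. If $\delta$ is a unit fraction, then $\mathbb E\tau=\infty$ on almost all networks.*

## 4 Summary of the results and discussion

We found two causes of an infinite expected time to the final active set.

(a) An inactive agent is exactly at her threshold, and her entry is decided by a race between converging components. Such a tie requires $1/\delta$ to be an algebraic integer.

(b) Some words lead extraordinarily close to an unstable equilibrium. This happens for a residual set of factors, although that set has Hausdorff dimension zero.

When both are excluded by tameness, all moments are finite on every network. In both cases the mean is driven by rare trajectories, on which the stopping criterion is met long before the last change. Simulations that stop at that point cannot detect either effect.

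Our classification is complete only for rational $\delta$. We do not determine what happens when $1/\delta$ is an irrational algebraic integer, such as the golden ratio, or exactly which transcendental factors are exceptional. The constants in Theorem 8 depend on the network, and we do not estimate their growth with $n$. We also do not know whether path graphs have a dense set of peaks in some interval.

## A Proofs and comments

### A.1 Arithmetic

**Proof of Proposition 3.** A rational algebraic integer is an integer, which gives the first claim.

Let $\delta$ be algebraic, and let $q$ be a positive integer such that $q\delta$ is an algebraic integer. For $P$ as in Definition 2, $q^sP(\delta)$ is a nonzero algebraic integer whose conjugates have modulus $e^{O(s)}$. Its norm has absolute value at least $1$, so $|P(\delta)|\ge e^{-O(s)}$.

If $\delta$ does not have type $4$, then for infinitely many $s$ some $P$ as in Definition 2 has $0<|P(\delta)|<e^{-s^4}$. Factoring $P$ shows that $\delta$ lies within $e^{-s^3}$ of one of its roots. For each $s$ there are $e^{O(s^2)}$ such roots in total, and $\sum_se^{O(s^2)}e^{-as^3}<\infty$ for every $a>0$. These factors therefore form a set of dimension zero. The factors that are not regular form a countable set. ∎

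### A.2 The dynamics near an equilibrium

**Lemma 11.** *Suppose that there are finitely many equilibria. Then $x(t)$ converges almost surely to one of them, denoted $x(\infty)$. There are $r_0\in(0,1]$ and $\epsilon_0>0$ such that, almost surely, $\|x(t)-x(\infty)\|\ge r_0$ implies $\tau_{\epsilon_0}\ge t$.*

*Proof.* Choose $r_0\le1$ so that distinct equilibria are at distance at least $3r_0$. By compactness, there is $\epsilon_0\le r_0$ such that $d(x)<\epsilon_0$ places $x$ in the open $r_0$-ball of some equilibrium. A step from $x$ has length at most $d(x)$. So while $d<\epsilon_0$, a run stays in a single such ball. Since $d(x(t))\to0$ almost surely by (1), both claims follow. ∎

Let $z$ be an equilibrium with active set $S$, with all other agents strictly inactive. For sufficiently small $r>0$, the condition $\|x-z\|\le r$ implies that $x_i>0$ and $f_i(x)>0$ for $i\in S$, and that $f_i(x)=0$ for $i\notin S$. Call such an $x$ *clean* if, in addition, it vanishes outside $S$. A run that stays within $r$ of $z$ is clean once every agent has been selected.

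For clean $x$, put $y=(x-z)_S$. Selecting an agent outside $S$ changes nothing. Selecting $i\in S$ replaces $y$ by
$$\Pi_iy=y-(B_Sy)_i\,e_i.$$
This dynamics acts separately on the connected components $K$ of $G_S$. With $Q_K(y)=y_K^\top B_Ky_K$, we have, as in [9, Appendix A.1],
$$Q_K(\Pi_iy)=Q_K(y)-(B_Ky_K)_i^2\qquad(i\in K). \tag{3}$$
Call $K$ *unstable* if $B_K$ is not positive definite. For a word $w$, let $\Pi_w$ be the corresponding product of the maps $\Pi_i$.

**Lemma 12.** *Let $K$ be an unstable component with $B_K$ invertible. There are $L$ and $c>0$ such that every $y\in\mathbb R^K$ admits a word $w$ in $K$, of length at most $L$, with $Q_K(\Pi_wy)\le-c\|y\|^2$.*

*Proof.* Let $\mathcal C$ be the set of $y$ with $Q_K(\Pi_wy)\ge0$ for all words $w$. Each $\Pi_i$ maps $\mathcal C$ into itself, and so preserves its linear span $W$.

Take $y\in\mathcal C$, and let $y_t$ be its image under $t$ independent uniform selections from $K$. By (3), $\sum_t\mathbb E\|B_Ky_t\|^2<\infty$. Since $B_K$ is invertible,
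$$(I-B_K/|K|)^ty=\mathbb Ey_t\to0.$$
Hence $y$ is orthogonal to every eigenvector of $B_K$ with a negative eigenvalue. There is such an eigenvector, so $W\ne\mathbb R^K$.

Suppose that $W$ contains some $y\ne0$. Then $(B_Ky)_i\ne0$ for some $i$, and $y-\Pi_iy\in W$ gives $e_i\in W$. For a neighbor $j\in K$ of $i$, we have $e_i-\Pi_je_i=\delta e_j$, so $e_j\in W$. Connectivity gives $W=\mathbb R^K$, a contradiction.

Thus every unit vector has a word that makes $Q_K$ negative. Compactness of the unit sphere provides $L$ and $c$. ∎

**Proof of Proposition 4.** Put $\lambda=1/\delta$. For nonempty $S$, the polynomial $\det(XI+G_S)$ is monic with integer coefficients, so it does not vanish at $\lambda$. Hence $B_S$ is invertible, and at most one equilibrium has active set $S$.

Suppose that $i\notin S$ is not strictly inactive in that equilibrium, and put $v=(g_{ij})_{j\in S}$. Then $v^\top(\lambda I+G_S)^{-1}\mathbf 1=1$. So $\lambda$ is a root of
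$$\det(XI+G_S)-v^\top\operatorname{adj}(XI+G_S)\mathbf 1,$$
which is again monic with integer coefficients. This is impossible.

Lemma 11 now gives convergence. The profile is eventually clean, so $\tau<\infty$.

Let $\delta$ be transcendental and $x(0)$ rational. Let $z$ be an equilibrium with an unstable component $K$. Along any run, each coordinate is the value at $\delta$ of a polynomial with rational coefficients. If $x_K(t)=z_K$, some vector of polynomials $P$ therefore satisfies
$$(I+XG_K)P(X)=\mathbf 1$$
at $X=\delta$, and hence identically. Setting $X=-1/\lambda_{\max}(G_K)$ and taking the inner product with the Perron vector of $G_K$ makes the left side zero and the right side positive. So $x_K(t)\ne z_K$ for all $t$.

Divide time into blocks of $L$ steps. A block starting at a clean profile begins with the word of Lemma 12 with conditional probability at least $n^{-L}$. By the conditional Borel–Cantelli lemma, this happens infinitely often, almost surely on the event $x(t)\to z$. But then $Q_K$ is eventually negative and nonincreasing, which contradicts $y\to0$. ∎

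### A.3 The race

**Proof of Theorem 5.** Put $u=1/(1+\delta)$, so that $\delta(k+1)u=1$. In the coordinates
$$\alpha_i=x_{a_i},\qquad\mu_j=u-x_{b_j},\qquad\nu_j=x_{l_j}-u,$$
the updates are
$$\alpha_i\leftarrow\max\Big(0,\delta\sum_j\mu_j\Big),\qquad\mu_j\leftarrow\min\Big(u,\delta\nu_j+\delta\sum_i\alpha_i\Big),\qquad\nu_j\leftarrow\delta\mu_j. \tag{4}$$
All of them are nondecreasing in every variable.

In an equilibrium the $\alpha_i$ have a common value $\alpha$, and $\mu_j=\min(u,\alpha/(1-\delta^2))$. Hence $\alpha=\min(1,\alpha/(1-\delta))$, and there are exactly two equilibria. In $z^0$ all the new coordinates vanish. In $z^1$ the centers and leaves have activity $1$, and the middle agents are strictly inactive.

Condition on the first selections being $l_0,b_0,l_0$, followed by $b_j,l_j$ for $j=1,\dots,k$. This event has positive probability. It leads to
$$\alpha_i=0,\qquad(\mu_0,\nu_0)=(u\delta^2,u\delta^3),\qquad(\mu_j,\nu_j)=(-u\delta,-u\delta^2)\quad(j\ge1).$$
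From here, run an auxiliary process $(\bar\mu,\bar\nu)$ with the same selections but with the centers held at $0$. By monotonicity, $\mu\ge\bar\mu$ and $\nu\ge\bar\nu$ at all times.

There are counters $N_j$, initially $N_0=3$ and $N_j=2$ for $j\ge1$, such that
$$\{\bar\mu_0,\bar\nu_0\}=\{u\delta^{N_0-1},u\delta^{N_0}\},\qquad\{\bar\mu_j,\bar\nu_j\}=\{-u\delta^{N_j-1},-u\delta^{N_j}\}\quad(j\ge1).$$
Selecting the member of pair $j$ with the larger absolute deviation increases $N_j$ by one. Selecting the other member changes nothing. So $(N_0,\dots,N_k)$ is a random walk with independent increments, equal to $e_j$ with probability $1/n$ for each $j$, and to zero otherwise.

*The reshuffle can be late.* While $N_0>N_1$, we have $\bar\mu_0\le-\bar\mu_1$ and so $\sum_j\bar\mu_j\le0$. Until the first time that $N_0=N_1$, the two processes therefore coincide and the centers are inactive. The difference $N_0-N_1$ is a lazy simple symmetric random walk started at $1$. By the reflection principle, it stays positive for $t$ steps with probability at least $c/\sqrt t$.

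*The reshuffle occurs almost surely.* By the central limit theorem and symmetry, the probability of
$$N_j\ge N_0+3\quad\text{for all }j\ge1 \tag{5}$$
tends to $1/(k+1)$ as time tends to infinity. So (5) holds infinitely often with positive probability, and hence almost surely by the Hewitt–Savage zero–one law. Consequently, almost surely, some occurrence of (5) is followed immediately by the selection of all centers, then all middle agents, then all leaves.

At that occurrence put $h=u\delta^{N_0}$. We have $\mu_0,\nu_0\ge h$, and $\mu_j,\nu_j\ge-\delta^2h$ for $j\ge1$. The updates of the centers give $\alpha_i\ge\delta(1-\delta)h$. Those of the middle agents then give
$$\mu_j\ge\min\big(u,\ \delta(1-\delta-\delta^2)h\big)>0,$$
because $\delta\le1/2$. Those of the leaves give $\nu_j>0$. Thus, for some $\theta\in(0,u]$,
$$\alpha_i\ge(1+\delta)\theta,\qquad\mu_j\ge\theta,\qquad\nu_j\ge\delta\theta$$
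for all $i,j$. These inequalities are preserved by (4), so the limit given by Lemma 11 is $z^1$. The profile is eventually clean at $z^1$, so $\tau<\infty$.

Altogether, with probability at least $c'/\sqrt t$, the centers are inactive at time $t$ and the limit is $z^1$. On this event, almost surely $t<\tau<\infty$, and Lemma 11 gives $\tau_{\epsilon_0}\ge t$. ∎

### A.4 Landing on an unstable equilibrium

**Proof of Proposition 6.**

*Tripartite graphs.* Split the parts of $K_{2k,2k,k}$ into five groups of $k$ agents, and always update the members of a group consecutively. This reproduces the dynamics on $K_{2,2,1}$ with factor $k\delta$. So we may take $k=1$ and $\delta\in(1/2,1)$. Let the parts be $\{a_1,a_2\}$, $\{b_1,b_2\}$ and $\{o\}$, and put $u=1/(1+2\delta)$.

Update the triangle $a_1,b_1,o$ cyclically. The successive values chosen are
$$\xi_{t+1}=1-\delta(\xi_t+\xi_{t-1}),\qquad\xi_{-1}=\xi_0=0.$$
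No truncation at zero occurs. Indeed, by induction, for $t\ge1$,
$$\xi_t+\xi_{t-1}=1+(1-\delta)\xi_{t-1}-\delta\xi_{t-2}\le2-\delta,$$
so $(1-\delta)^2\le\xi_{t+1}\le1$.

The roots of $X^2+\delta X+\delta$ are $\sqrt\delta\,e^{\pm i\theta}$, where $\cos\theta=-\sqrt\delta/2$. Hence
$$\xi_t-u=A(\delta)\,\delta^{t/2}\cos\big(t\theta(\delta)+\varphi(\delta)\big),$$
with $A>0$ and $\varphi$ continuous. Since $\theta$ is strictly monotone, on any given closed subinterval the phase varies by more than $\pi$ once $t$ is large. So $\xi_t=u$ for some $\delta$ in that subinterval.

Fix this $\delta$, and choose the cyclic order so that step $t$ updates $b_1$. Agent $b_2$ has the same neighbors as $b_1$, so updating her next gives $x_{b_1}=x_{b_2}=u$. Update $o$, after which $x_o\in[0,u]$. Now repeat the word $a_1a_2o$. Each repetition sets $x_{a_1}=x_{a_2}=u-\delta x_o$, and then
$$x_o\leftarrow\max\big(0,(1-2\delta)u+2\delta^2x_o\big).$$
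The affine function $s\mapsto(1-2\delta)u+2\delta^2s-s$ is negative at $0$ and at $u$, so it is bounded away from zero on $[0,u]$. Hence $x_o=0$ after finitely many repetitions, and one more gives $z(\delta)$.

*The four-cycle.* Let the sides be $\{a_1,a_2\}$ and $\{b_1,b_2\}$. With the same $u$, put $\alpha_i=(x_{a_i}-u)/u$ and $\beta_j=(u-x_{b_j})/u$. The updates are
$$\alpha_i\leftarrow\max(-1,\delta(\beta_1+\beta_2)),\qquad\beta_j\leftarrow\min(1,\delta(\alpha_1+\alpha_2)).$$
Put $\sigma=2\delta^2\in(1/2,1)$ and $\omega=2\delta-1\in(0,1/2)$. Updating $a_1$ from the zero profile gives $(\alpha_1,\alpha_2)=(p_0,-q_0)$, with $p_0=2\delta$ and $q_0=1$.

The agents can now perform a variant of Euclid's algorithm. From $(\alpha_1,\alpha_2)=(p_t,-q_t)$:

- if $p_t>q_t$, the word $b_1b_2a_1$ gives $(p_{t+1},q_{t+1})=(\sigma(p_t-q_t),q_t)$;
- if $p_t<q_t$, the word $b_1b_2a_2$ gives $(p_{t+1},q_{t+1})=(p_t,\sigma(q_t-p_t))$;
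- if $p_t=q_t$, the word $b_1b_2a_1a_2$ leads to $z(\delta)$.

The truncations play no role, because $p_0-q_0<1$ and $p_t,q_t\in(0,1]$ for $t\ge1$.

Suppose that the third case never occurs for $\delta$ in a closed subinterval $J'\subset J$ of positive length. By induction and continuity, the sign of each $p_t-q_t$ is constant on $J'$, and $p_t,q_t$ are polynomials in $\delta$ there. Let a dot denote $\sigma\,d/d\sigma$, and put
$$\Delta_t=\frac{\dot p_tq_t-p_t\dot q_t}{\sigma^t},\qquad\Gamma_t=\frac{p_tq_t}{\sigma^t},\qquad\Phi_t=\frac{\sigma p_t^2+\sigma q_t^2+p_tq_t}{2\sigma^t}.$$
Differentiation gives $\Delta_{t+1}=\Delta_t+\Gamma_{t+1}$ in the first case and $\Delta_{t+1}=\Delta_t-\Gamma_{t+1}$ in the second. Since $\Delta_0=\delta$ and $(p_1,q_1)=(\sigma\omega,1)$,
$$\Delta_1=\tfrac12+\tfrac32\omega,\qquad\Phi_1=\tfrac12(1+\omega+\sigma^2\omega^2)\le\tfrac12+\omega.$$
With $a=|p_t-q_t|$ and $b=\min(p_t,q_t)$, a direct calculation gives
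$$2\sigma^t(\Phi_t-\Phi_{t+1}-\Gamma_{t+1})=\sigma(1-\sigma)a^2-2(1-\sigma)ab+2\sigma b^2.$$
This form is nonnegative, since its discriminant is $4(1-\sigma^2)(1-2\sigma)<0$. Therefore
$$\sum_{t\ge2}\Gamma_t\le\Phi_1\le\tfrac12+\omega<1,$$
and so $\Delta_t\ge\omega/2$ for all $t\ge1$. Moreover, $\Gamma_{t+1}/\Gamma_t=a/(a+b)<1$, so $\Gamma_t\le1/(t-1)$ for $t\ge2$. It follows that, throughout $J'$,
$$\sigma\frac d{d\sigma}\log\frac{p_t}{q_t}=\frac{\Delta_t}{\Gamma_t}\ge\frac{\omega(t-1)}2.$$
Thus the oscillation of $\log(p_t/q_t)$ on $J'$ tends to infinity.

Each step decreases the larger of $p_t,q_t$ by at least the smaller, so their order changes infinitely often. Whenever $p_t>q_t$ and $p_{t+1}<q_{t+1}$, we have $1<p_t/q_t<1+1/\sigma<3$ on all of $J'$. This is a contradiction. ∎

**Proof of Theorem 7.** Let $O_j$ be the set of $\delta\in J$ such that, for some $t\ge j$,
$$\mathbb P\big(\|x(t)-z(\delta)\|<1/j\big)>g(t).$$
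The profile reached by a given word is continuous in $\delta$, so $O_j$ is open. If a word of length $\ell$ takes $0$ to $z(\delta)$, then the probability above is at least $n^{-\ell}$ for all $t\ge\ell$, and so $\delta\in O_j$. By Proposition 6, $O_j$ is dense. The transcendental points of $\bigcap_jO_j$ therefore form a residual set.

Fix such a $\delta$. By Proposition 4, almost surely $\tau<\infty$ and the limit is stable. The final active set cannot contain $S(z(\delta))$, because principal submatrices of a positive definite matrix are positive definite.

For large $j$, the inequality $\|x(t)-z(\delta)\|<1/j$ implies $S(x(t))\supseteq S(z(\delta))$, and hence $\tau>t$. It also implies $\|x(t)-x(\infty)\|\ge r_0$, and hence $\tau_{\epsilon_0}\ge t$ by Lemma 11. This proves the tail bounds in part 1. Taking $g(t)=1/\log(t+2)$ gives the claim about moments.

For part 2, let $\delta$ be transcendental. Along any word, each quantity $1-\delta\sum_jg_{ij}x_j$ is the value of an integer polynomial with constant term $1$, so it is nonzero. The sequence of active sets along that word is therefore constant for factors near $\delta$. Hence
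$$\mathbb E\tau=\sum_{t\ge0}\ \sup_{t'>t}\ \mathbb P\big(\text{the active set changes at some step in }(t,t']\big)$$
is lower semicontinuous at $\delta$. By part 1, every open subinterval contains a transcendental point with $\mathbb E\tau=\infty$. The mean tends to infinity along rationals approaching that point, and these can be chosen not to be unit fractions. ∎

### A.5 The tail bound

The next proof uses induction on the number of maps involved, a device familiar from products of projections [1].

**Lemma 13.** *Let $\delta$ be regular. There is $C_1=C_1(G,\delta)$ such that along every run, for $s\le t$,*
$$\|x(t)-x(s)\|\le C_1\sqrt{V(x(t))-V(x(s))}.$$

*Proof.* Every step between $s$ and $t$ has length at most $\sqrt{2(V(x(t))-V(x(s)))}$. So it suffices to find constants $D_m$ with the following property: a finite run that selects at most $m$ distinct agents, and has steps of length at most $h$, has diameter at most $D_mh$. Take $D_0=0$.

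Consider such a run whose set $T$ of selected agents has size $m\ge1$. Fix a time in the run, with profile $x$. Take a minimal time interval that contains this time and in which every agent of $T$ is selected. Removing a suitable end step gives an interval that still contains this time and misses an agent. So the run has diameter at most $h'=(D_{m-1}+1)h$ on the minimal interval.

Each $i\in T$ plays her best response at some time in that interval. Therefore $|x_i-f_i(x)|\le nh'$ for all $i\in T$. With $S=\{i\in T:f_i(x)>0\}$, this means
$$x_i\le nh'\quad(i\in T\setminus S),\qquad|(Bx)_i-1|\le nh'\quad(i\in S).$$
Let $p^S$ be the vector that agrees with the run outside $T$, vanishes on $T\setminus S$, and satisfies $(Bp^S)_i=1$ for $i\in S$. It exists and is unique because $B_S$ is invertible. Moreover, $\|x-p^S\|\le C'h$, where $C'$ depends only on $G$, $\delta$ and $m$.

The whole run thus lies within $C'h$ of at most $2^m$ points, and its steps have length at most $h$. Its diameter is at most $2^m(2C'+1)h$. ∎

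**Proof of Theorem 8.** Let $\delta$ have type $\kappa$. All constants may depend on $G,\delta,x(0),\epsilon$, but not on $t$. Choose $r$ as in Appendix A.2, valid for all equilibria, and $L$ as in Lemma 12, valid for all their unstable components. Put $\rho=r/3$ and $\eta=(\rho/C_1)^2$. Call a profile *settled* if, along every run starting from it, the active set is constant and $d<\epsilon$.

*Claim.* There are constants $A\ge4$ and $C,c>0$ with the following property. For every integer $t\ge1$, put $t'=\lceil At^\kappa\rceil$. Conditionally on the first $t$ steps, with probability at least $1-Ce^{-ct}$, either $x(t')$ is settled or $V(x(t'))\ge V(x(t))+\eta$.

Let $F$ be the event that neither alternative holds. On $F$, Lemma 13 keeps the run within $\rho$ of $x(t)$ during $[t,t']$. Call an event *negligible* if its conditional probability is at most $Ce^{-ct}$ for suitable constants.

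We use the following observation. If one agent is prescribed at each step as a function of the past, the indicators that she is selected are independent Bernoulli variables with mean $1/n$. Call a step *greedy* if it selects the first agent maximizing $|x_i-f_i(x)|$.

*Case 1: $x(t)$ is at distance more than $2\rho$ from every equilibrium.* On $F$, compactness gives $d(x(s))\ge c_1>0$ for $s\in[t,t']$. Each greedy step raises $V$ by at least $c_1^2/2$. So $F$ allows only a bounded number of greedy steps in $(t,2t]$, and it is negligible.

*Case 2: $x(t)$ is within $2\rho$ of an equilibrium $z$ with active set $S$.* Outside a negligible event, every agent is selected during $(t,2t]$. On $F$, the profile is then clean throughout $[2t,t']$. Write $y(s)=(x(s)-z)_S$ and $Q=\sum_KQ_K$. Invertibility gives $c_0\in(0,1)$ such that
$$\|B_Sy\|^2\ge c_0|Q(y)|,\qquad\|B_Ky_K\|^2\ge c_0|Q_K(y)|\quad\text{for every component }K. \tag{6}$$

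Call $y$ *exposed* if $y_K\ne0$ for some unstable component $K$. The maps $\Pi_i$ preserve the subspace of vectors that are not exposed.

Divide $(2t,3t]$ into blocks of $L$ steps. When a block starts at an exposed vector, choose an unstable $K$ with $y_K\ne0$ and the corresponding word from Lemma 12. The block begins with that word with conditional probability at least $n^{-L}$. Thus, on $F$ and outside a negligible event, one of the following holds:

(a) $y(3t)$ is not exposed;

(b) $Q_K(y(3t))\le-c_2\|y_K(s)\|^2$ for some $K$ and some $s\in[2t,3t]$ with $y_K(s)\ne0$.

In (b) we used that $Q_K$ is nonincreasing, by (3).

Consider (a). On the subspace of vectors that are not exposed, $Q$ is positive definite. Since it is also nonincreasing, there is $q>0$ such that every clean profile with $y$ in this subspace and $Q(y)\le q$ is settled. By (3) and (6), a greedy step multiplies $Q$ by at most $1-c_0$. So $F$ allows only a bounded number of greedy steps in $(3t,4t]$, and this case is negligible.

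Consider (b). Let $D$ be a common denominator of the coordinates of $x(0)$. By induction on $s$, we have $Dx_i(s)=P(\delta)$ for some $P\in\mathbb Z[X]$ of degree at most $s$, whose coefficients have absolute values summing to at most $Dn^s$. By Cramer's rule, $z_i=R_i(\delta)/R(\delta)$ for fixed integer polynomials $R_i$ and $R$. Therefore
$$DR(\delta)\,y_i(s)=(PR-DR_i)(\delta).$$
For $s\le3t$, the polynomial on the right has degree $O(t)$ and coefficients $e^{O(t)}$. Since $\delta$ has type $\kappa$ and $y_K(s)\ne0$, we obtain
$$Q_K(y(3t))\le-\exp(-A_1t^\kappa).$$
From time $3t$ on, prescribe the first agent of $K$ maximizing $|(B_Ky_K)_i|$. By (3) and (6), selecting her multiplies $|Q_K|$ by at least $1+c_0$, and no step decreases $|Q_K|$. As $Q_K$ is bounded on the set of profiles, $F$ allows at most $A_2t^\kappa$ such selections, for some constant $A_2\ge1$. With $A=2nA_2+4$, the Chernoff bound makes this case negligible too. The claim follows.

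Finally, fix an integer $m>(\max V-\min V)/\eta$. Put $t_0=t$ and $t_{j+1}=\lceil At_j^\kappa\rceil$. The potential cannot increase by $\eta$ in each of $m$ consecutive intervals, and a settled profile remains settled. So $x(t_m)$ is settled with probability at least $1-mCe^{-ct}$. In that event $\max(\tau,\tau_\epsilon)\le t_m$.

Since $t_m\le A't^{\kappa^m}$ for a constant $A'$, the theorem holds with $\gamma=\kappa^{-m}$. For algebraic $\delta$, Proposition 3 allows $\kappa=1$. ∎

### A.6 Random graphs

**Proof of Theorem 9.** The intervals $(1/(2k),1/k)$, for $k\ge1$, cover $(0,1)\setminus\{1/2\}$. Let $\mathcal R$ consist of the unit fractions together with the residual sets on which Theorem 7 gives infinite means in these intervals. Fix $\delta\in\mathcal R$, let $H$ be the corresponding graph from Theorem 5 or 7, and put $m=\lceil2/\delta\rceil$.

Suppose that the vertices of $G$ can be partitioned into an induced copy of $H$, an independent set $U$ and a remainder $R$, such that:

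- there are no edges between $H$ and $U$;
- every vertex of $R$ has at least $m$ neighbors in $U$;
- every vertex of $H$ has at least $m$ neighbors in $R$.

From the zero profile, update all of $U$. Alternatively, from any profile in $[1/2,1]^n$, update all of $H$, then all of $R$, then all of $U$. In both cases the result is activity $1$ on $U$ and $0$ elsewhere. This profile is therefore reached with positive probability under either initial condition.

Afterwards the activities on $U$ and $R$ never change. Along the subsequence of steps that select agents of $H$, those agents perform the random-order dynamics of the isolated graph $H$, started at zero. The values of $\tau$ and $\tau_\epsilon$ for $G$ are at least those for this process, so their means are infinite.

It remains to find such a partition in a uniformly random graph, with probability tending to $1$. Put $s=\lfloor\frac32\log_2n\rfloor$, and let $H'$ be $H$ padded with isolated vertices to order $s$. Let $X$ count the labeled induced copies of $H'$.

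Two independent uniformly random $s$-subsets of $N$ share exactly $j$ vertices with probability at most $(s^2/n)^j$. Hence
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le1+\sum_{j=1}^s\Big(\frac{s^2}n\Big)^j2^{\binom j2}\le1+\sum_{j=1}^s\big(s^2n^{-1/4}\big)^j=1+o(1).$$
By Chebyshev's inequality, $X\ge\frac12\mathbb EX$ with probability tending to $1$.

Given a particular copy, take its isolated vertices as $U$ and the vertices outside the copy as $R$. The edges between the copy and $R$ are still independent, each with probability $1/2$. So the two degree conditions fail with probability at most
$$n\,s^m2^{-(s-|H|)}+|H|\,n^m2^{-(n-s)}=o(1).$$
By Markov's inequality, with probability tending to $1$, fewer than $\frac12\mathbb EX$ copies fail them. Some copy therefore gives the required partition. ∎
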